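# Unsafe Rounds in Conservative Contextual Bandits: log T for Every Kernel, √T for One Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative contextual bandit keeps its cumulative cost within a factor $1+\alpha$ of a baseline's. Deb, Ghavamzadeh and Banerjee (2024) achieve this for non-linear costs using only an online regression oracle. They leave open the stage-wise setting, where each round is compared with the baseline separately. For rich classes some unsafe rounds are unavoidable, and a squared-loss oracle bounds their number only by its regret, typically $\sqrt T$. We determine how many are needed.

For a ball of radius $B$ in any reproducing kernel Hilbert space, with adaptively chosen contexts, we give a polynomial-time algorithm with sublinear regret and $O(B^2\alpha^{-4}\log T)$ unsafe rounds, up to logarithms of $B/\alpha$. We prove a matching lower bound. The algorithm rests on a new forecaster whose number of $\varepsilon$-errors is optimal, up to logarithms, for every kernel.

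Beyond kernels, logarithmic growth remains possible for every online-learnable class, but not efficiently. Under the planted clique conjecture, one ReLU neuron forces $T^{1/2-o(1)}$ unsafe rounds on every polynomial-time no-regret learner. This exponent is tight.

**Keywords:** Safe Bandits, Stage-wise Constraints, Neural Contextual Bandits, Online Regression, Statistical–Computational Gaps

## 1 Introduction

In a contextual bandit, a learner repeatedly picks one of $K$ contexts and sees a noisy cost for its choice. A *conservative* learner must also never fall far behind a baseline policy (Wu et al., 2016; Kazerouni et al., 2017). Early algorithms certified this with confidence intervals, which are uninformative for rich function classes. Deb et al. (2024) showed that an online regression oracle can replace them.

That substitution works because the constraint and the oracle's guarantee are both sums over rounds. A sum, however, allows a small group of users to be harmed repeatedly while gains on other users cover the loss. The *stage-wise* constraint, which Deb et al. name as future work, compares each round with the baseline on its own. For rich classes it cannot hold in every round (Theorem 5.2), so we ask how often it must fail.

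Without confidence intervals, the natural bound on the number of failures is the regression regret. For high-dimensional kernels, $\ell_1$-bounded linear models and single neurons, the standard efficient algorithms all give $\sqrt T$. We show that these classes in fact behave very differently. For fixed $\alpha$, the number of unsafe rounds is as follows.

| Cost class | Unlimited computation | Polynomial time |
|---|---|---|
| Kernel ball, worst case over kernels | $\Theta(\log T)$ | $\Theta(\log T)$ |
| $\ell_1$-bounded linear model or ReLU neuron in dimension $\mathrm{poly}(T)$ | $O(\log^2T)$ | $T^{1/2\pm o(1)}$, assuming planted clique |

Our contributions are the following.

1. **Reduction using a tolerance.** We reduce stage-wise safety to online regression in which small errors are free. The algorithm also meets the cumulative constraint (Theorem 3.1).
2. **An optimal efficient oracle for kernels.** We give a polynomial-time forecaster that makes $\tilde O(B^2/\varepsilon^4)$ errors larger than $\varepsilon$, with noisy labels and adaptive contexts. A refinement is near-optimal for each individual kernel (Theorems 4.1 and 4.2). The best efficient dimension-free bound that we know of is $O(B\sqrt T/\varepsilon^2)$.
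3. **Tight bounds for wide networks.** We determine the number of unsafe rounds in the neural tangent regime, including its exact order in $T$ (Theorems 5.1 and 5.2).
4. **A barrier beyond kernels.** Every oracle with sublinear regret yields $O(\log T)$ unsafe rounds (Theorem 6.1). Under planted clique, no polynomial-time method can do this in general, even for one neuron (Theorem 6.2).

Appendix A discusses earlier work and the origins of the tools we use.

## 2 Problem Formulation

**Contextual bandits.** In round $t\le T$, an adversary who sees the whole past presents contexts $x_{t,1},\dots,x_{t,K}$ and a baseline arm $b_t$. The learner chooses a distribution $p_t$, draws $a_t\sim p_t$, and observes a cost $y_t\in[0,1]$.

**Assumption 1 (Realizability).** There is a function $h$ in a known class such that $h_{t,a}:=h(x_{t,a})\in[0,1]$. Given the past, the current contexts and $a_t$, the noise $\xi_t=y_t-h_{t,a_t}$ has mean zero.

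**Assumption 2 (Baseline cost).** The value $c_t=h_{t,b_t}$ is revealed before the learner acts, and $c_t\ge y_l>0$.

Fix $\alpha\in(0,1]$ and put $\rho=\alpha y_l$. The regret is $\mathrm{Reg}(T)=\sum_t(h_{t,a_t}-\min_ah_{t,a})$. The cumulative constraint of Deb et al. is
$$\sum_{i\le t}h_{i,a_i}\le(1+\alpha)\sum_{i\le t}c_i\qquad\text{for all }t\le T.\tag{1}$$

**Definition 2.1 (Unsafe rounds).** Round $t$ is *unsafe* if $\sum_ap_{t,a}h_{t,a}>(1+\alpha)c_t$. We write $V(T)$ for the number of unsafe rounds.

Averaging over the current draw follows the in-expectation stage-wise constraint of Pacchiano et al. (2024). Throughout, $T\ge2$, $\delta\in(0,1/8)$ and $L=\log(1/\delta)$. The notation $\tilde O$ hides logarithmic factors.

**Online regression.** A forecaster receives adaptively chosen contexts $x_t$, predicts $\hat y_t\in[0,1]$, and then sees $y_t$. It can be queried without being updated.

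**Definition 2.2 (Tolerant oracle).** A forecaster is *$(\varepsilon,E)$-tolerant* if, for every $h$ in the class and every adversary, with probability at least $1-\delta$,
$$\sum_{t\le T}\big(|\hat y_t-h(x_t)|-\varepsilon\big)_+^2\le E.$$

On this event, at most $E/\varepsilon^2$ of its errors reach $2\varepsilon$.

**Lemma 2.3 (Concentration).** Each of the following inequalities holds, for all $t$ simultaneously, with probability at least $1-\delta$.

(i) For adapted $X_i\in[0,1]$ with conditional means $\bar X_i$,
$$\sum_{i\le t}X_i\le2\sum_{i\le t}\bar X_i+L,\qquad\sum_{i\le t}\bar X_i\le2\sum_{i\le t}X_i+2L.$$

(ii) For fixed $s\in\mathbb R$ and weights $w_i$ determined before $y_i$ is drawn,
$$s\sum_{i\le t}w_i\xi_i\le\frac{s^2}8\sum_{i\le t}w_i^2+L.$$

*Proof.* Apply Ville's inequality, using the conditional bounds $\mathbb Ee^{X}\le e^{2\bar X}$, $\mathbb Ee^{-X}\le e^{-\bar X/2}$ and $\mathbb Ee^{s\xi}\le e^{s^2/8}$. ∎

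With $e_t=\hat y_t-h(x_t)$, the excess squared loss in round $t$ is $e_t^2-2e_t\xi_t$. So (ii) with $s=2$ shows that, with probability at least $1-\delta$,
$$\text{squared-loss regret at most }R\text{ against }h\quad\Longrightarrow\quad\sum_te_t^2\le2R+2L.\tag{2}$$
The oracle of Deb et al. is therefore the case $\varepsilon=0$.

## 3 Reduction to Online Regression with a Tolerance

We use a *safety oracle* that is $(\rho/8,E_s)$-tolerant and a *learning oracle* that is $(\varepsilon,E_l)$-tolerant. Put
$$E=E_s+E_l+L,\qquad\gamma=\max\Big\{\frac{8K}\rho,\sqrt{\frac{KT}E}\Big\},\qquad t_0=\Big\lceil\frac{E_s+8L}\rho\Big\rceil,\qquad\tau_t=\frac{t_0}t.$$

> **Algorithm 1: Stage-wise inverse gap weighting.** Play the baseline while $t\le t_0$. In each later round:
>
> 1. For $a\ne b_t$, let $v_{t,a}$ be the learning oracle's prediction, projected onto the interval of radius $\rho/8$ around the safety oracle's prediction. Let $v_{t,b_t}=c_t-\tau_t$.
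> 2. Let $\hat a_t$ minimize $v_{t,a}$, and put $\Delta_{t,a}=v_{t,a}-v_{t,\hat a_t}$.
> 3. Set $p_{t,a}=1/(K+\gamma\Delta_{t,a})$ for $a\neq\hat a_t$, and give the remaining mass to $\hat a_t$.
> 4. Play $a_t\sim p_t$ and update both oracles with $(x_{t,a_t},y_t)$.

**Theorem 3.1 (Guarantee for Algorithm 1).** Under Assumptions 1 and 2, with probability at least $1-6\delta$, constraint (1) holds and
$$V(T)\le\frac{8(E_s+L)}{\rho^2},\qquad\mathrm{Reg}(T)=O\Big(\varepsilon T+\sqrt{KTE}+\frac{(K+\log T)E}\rho\Big).$$

**Remark 3.1 (Role of the tolerance).** The safety tolerance $\rho/8$ does not shrink with $T$. Thus $E_s$ can be logarithmic in $T$ even when the squared error of every forecaster is polynomial in $T$.

*Proof of Theorem 3.1.* The first $t_0$ rounds are safe and contribute at most $t_0$ to the regret. Sums below run over later rounds, and we drop the index $t$ within a round.

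**1. Prediction errors.** For $a\ne b$, let $s_a,l_a\in[0,1]$ be the amounts by which the safety and learning oracles' errors exceed their tolerances. Put $s_b=l_b=0$. The distance from $h_a$ to the projection interval is $s_a$, and projection is a contraction. Hence, for $a\neq b$,
$$|v_a-h_a|\le\rho/4+s_a,\qquad|v_a-h_a|\le\varepsilon+l_a+s_a.\tag{3}$$
By the oracle guarantees and Lemma 2.3(i), with probability at least $1-4\delta$,
$$\sum_ts_{t,a_t}^2\le E_s,\qquad\sum_{t,a}p_{t,a}s_{t,a}^2\le2E_s+2L,\qquad\sum_{t,a}p_{t,a}l_{t,a}^2\le2E_l+2L.\tag{4}$$
For $a\ne b$ we have $h_a-c=(h_a-v_a)+(v_a-v_b)-\tau$. Thus every arm satisfies
$$(h_a-c)_+\le\Delta_a+\rho/4+(s_a-\tau)_+.\tag{5}$$
The definition of $p$ also gives $\sum_ap_a\Delta_a\le K/\gamma\le\rho/8$.

**2. Unsafe rounds.** An unsafe round has $\sum_ap_a(h_a-c)>\rho$. By (5), it has $\sum_ap_as_a>\rho/2$, and hence $\sum_ap_as_a^2>\rho^2/4$. The bound on $V(T)$ follows from (4).

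**3. Cumulative constraint.** Since $\Delta\in[0,2]$, Lemma 2.3(i) gives $\sum_{i\le t}\Delta_{i,a_i}\le\rho t/4+2L$. Use (5), the inequality $(s-\tau)_+\le s^2/(4\tau)$, and the fact that $\tau_i$ decreases. For $t>t_0$,
$$\sum_{i\le t}(h_{i,a_i}-c_i)_+\le\frac{\rho t}2+2L+\frac{E_s}{4\tau_t}\le\rho t\le\alpha\sum_{i=1}^tc_i.$$

**4. Regret.** Let $*$ be an optimal arm and put $r_a=l_a+s_a$. By (3),
$$\sum_ap_a(h_a-h_*)\le2\varepsilon+\tau+K/\gamma-\Delta_*+r_*+\sum_ap_ar_a.$$
Every arm has $p_a\ge1/(K+\gamma\Delta_a)$. The AM–GM inequality therefore gives
$$r_*\le\frac\gamma4p_*r_*^2+\frac K\gamma+\Delta_*,\qquad r_a\le\frac\gamma4r_a^2+\frac1\gamma.$$
So the conditional expected regret is at most $2\varepsilon+\tau+3K/\gamma+\gamma\sum_ap_a(l_a^2+s_a^2)$. Sum this using (4) and $\sum_t\tau_t\le t_0\log T$. Lemma 2.3(i) then bounds the realized regret. ∎

## 4 Logarithmic Error for Kernels in Polynomial Time

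In this section
$$h(x)=\tfrac12+\langle\theta,\phi(x)\rangle,\qquad\|\theta\|\le B,\quad\|\phi(x)\|\le1,\tag{6}$$
where $B\ge1$ and $\phi$ maps into a Hilbert space $\mathbb H$. The learner accesses $\phi$ through kernel evaluations.

Let $m(\varepsilon)$ be the largest $m\geq 0$ for which some $m$ contexts have Gram matrix $G\succeq(m\varepsilon^2/B^2)I$. On such contexts, the class interpolates every pattern of values $\frac12\pm\varepsilon$. Inspecting the diagonal and passing to subsets gives
$$m(\varepsilon)\le\min\{B^2/\varepsilon^2,\dim\mathbb H\},\qquad m(2\varepsilon)\ge\lfloor m(\varepsilon)/4\rfloor.$$

**Theorem 4.1 (Efficient tolerant regression).** For every kernel and every $\varepsilon\in(0,1]$, there are polynomial-time $(\varepsilon,E)$-tolerant forecasters with the following bounds.

(a) $E=O\big(B^2\varepsilon^{-2}\log^4(2B/\varepsilon)\,\log(T/\delta)\big)$.

(b) Given any integer $M>m(\varepsilon)$, put $Q=M\log(2B/\varepsilon)+L$. Then $E=O\big(Q\log^4(2Q)\,\log(T/\delta)\big)$.

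**Theorem 4.2 (Optimality for every kernel).** Let $\varepsilon\le1/12$ and $T\ge m(2\varepsilon)/\varepsilon^2$. Every $(\varepsilon,E)$-tolerant forecaster, efficient or not, has $E\ge m(2\varepsilon)/2048$. On some instance it makes $\Omega(m(2\varepsilon)/\varepsilon^2)$ errors of size at least $2\varepsilon$ in expectation.

Theorem 4.2 is proved in Appendix C.

**Remark 4.1 (The difficulty).** Gradient descent with step size $T^{-1/2}$ needs about $\sqrt T$ rounds to repair one constant error. A larger step lets noise accumulate in the iterate, and the adversary can align the next context with that noise. But no context can be aligned with *later* noise. We therefore estimate the cost of each past context from the labels that follow it, and then convert accuracy on the past into accuracy on the next round.

*Proof of Theorem 4.1.* We first solve a slightly more general problem. In round $t$ we receive a vector $\psi_t$ with $\|\psi_t\|\le1$, and then a label $u_t=\mu_t+\xi_t$. Both $\psi_t$ and $\mu_t$ are determined before the noise is drawn. Given a radius $D$, set
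$$J=\Big\lceil\log_2\Big(2+\frac{4D^2}{\varepsilon^2}\Big)\Big\rceil,\qquad\beta=\frac\varepsilon{4J},\qquad\eta=\frac{2\beta^2}{\log(2T/\delta)}\le1.$$

> **Algorithm 2: Minimum-norm prediction from hindsight estimates.** Start with $\theta_0=0$. In round $t$:
>
> 1. Predict $\hat\mu_t=\langle\theta_{t-1},\psi_t\rangle$ and observe $u_t$.
> 2. Set $z_{t,t}=\psi_t$. For each $i<t$, set $w_{i,t}=\eta\langle z_{i,t-1},\psi_t\rangle$ and $z_{i,t}=z_{i,t-1}-w_{i,t}\psi_t$.
> 3. Let $\theta_t$ be the point of smallest norm in
> $$C_t=\Big\{\theta':\ \Big|\sum_{j=i+1}^sw_{i,j}\big(u_j-\langle\theta',\psi_j\rangle\big)\Big|\le\beta\ \text{ for all }1\le i<s\le t\Big\},$$
> or $0$ if $C_t$ is empty.

The minimizer lies in the span of $\psi_1,\dots,\psi_t$. Step 3 is thus a convex quadratic program with $t$ variables and $O(t^2)$ constraints, which uses the vectors only through their Gram matrix. It is solvable in polynomial time. Rounding the parameters to rationals affects only constants.

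**Proposition 4.3.** With probability at least $1-\delta$, the following holds. If some $\vartheta$ with $\|\vartheta\|\le D$ satisfies $\mu_t=\langle\vartheta,\psi_t\rangle$ for all $t\le T$, then
$$\sum_{t\le T}(|\hat\mu_t-\mu_t|-\varepsilon)_+^2\le\frac{16J^4D^2}{\varepsilon^2}\log\frac{2T}\delta.$$
The vector $\vartheta$ may depend on the entire trajectory.

Steps 1–3 prove the proposition. Step 4 adapts it to the kernel.

**1. Two energy inequalities.** The self-adjoint operator $P_j=I-\eta\psi_j\psi_j^\top$ satisfies
$$\|P_jv\|^2\le\|v\|^2-\eta\langle v,\psi_j\rangle^2.\tag{7}$$
Since $z_{i,j}=P_jz_{i,j-1}$, telescoping (7) forward in time gives
$$\sum_{j>i}w_{i,j}^2\le\eta.\tag{8}$$
Now fix a vector $v$ and a time $t$. Put $v_t=v$ and $v_{i-1}=P_iv_i$. Then
$$\langle v,z_{i,t}\rangle=\langle v,P_t\cdots P_{i+1}\psi_i\rangle=\langle v_i,\psi_i\rangle.$$
Telescoping (7) backward in time gives
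$$\sum_{i\le t}\langle v,z_{i,t}\rangle^2\le\|v\|^2/\eta.\tag{9}$$

**2. Points of $C_t$ nearly agree on the past.** The weight $w_{i,j}$ is determined before $\xi_j$. Apply Lemma 2.3(ii) with multiplier $\pm4\beta/\eta$ and confidence $\delta/(2T)$, use (8), and take a union bound over $i$. With probability at least $1-\delta$, all the sums $\sum_{j=i+1}^sw_{i,j}\xi_j$ lie in $[-\beta,\beta]$. On this event $\vartheta\in C_t$ for every $t$. The rest of the argument is deterministic.

Let $v$ be the difference of two points of $C_t$, where $t<T$ and $C_0$ is the whole space. Since $\psi_i-z_{i,t}=\sum_{j=i+1}^tw_{i,j}\psi_j$, the constraints give $|\langle v,\psi_i-z_{i,t}\rangle|\le2\beta$ for $i\le t$. Combine this with (9) and the bound $\langle v,\psi_{t+1}\rangle^2\le\|v\|^2$:
$$\sum_{i\le t+1}\big(|\langle v,\psi_i\rangle|-2\beta\big)_+^2\le\frac{2\|v\|^2}\eta.\tag{10}$$
The right side scales with $\|v\|^2$ rather than $D^2$. This lets us charge errors to the movement of the iterates.

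**3. Chaining along the norm.** For the analysis, redefine the unused last iterate as $\theta_T=\vartheta$. Put $N_t=\|\theta_t\|^2$. The sets $C_t$ are convex and nested, so the minimum-norm property gives
$$\|\theta_{t'}-\theta_t\|^2\le N_{t'}-N_t\qquad(t\le t'\le T).\tag{11}$$
In particular, $N_t$ is nondecreasing and lies in $[0,D^2]$.

For $j=0,\dots,J$, partition $[0,D^2]$ dyadically into $2^j$ equal intervals. Let $\pi_j(t)$ be the last index $t'$ for which $N_{t'}$ lies in the same level-$j$ interval as $N_t$. Then $t\le\pi_J(t)\le\dots\le\pi_0(t)=T$, and
$$\vartheta-\theta_t=(\theta_{\pi_J(t)}-\theta_t)+\sum_{j=1}^Jv_{j,t},\qquad v_{j,t}=\theta_{\pi_{j-1}(t)}-\theta_{\pi_j(t)}.$$
By (11), the first term has norm at most $2^{-J/2}D\le\varepsilon/2$.

Fix $j\geq 1$ and group the times $t<T$ by the level-$j$ interval containing $N_t$. Within a group, $\pi_j(t)$ and $v_{j,t}$ are constant. The vector $v_{j,t}$ is zero when the interval is the right half of its parent, so at most $2^{j-1}$ groups contribute.

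In a contributing group, $v_{j,t}$ is a difference of two points of $C_{\pi_j(t)}$. Its squared norm is at most $2^{1-j}D^2$ by (11). Every time in the group satisfies $t+1\le\pi_j(t)+1$. Applying (10) once per group gives
$$\sum_{t=0}^{T-1}\big(|\langle v_{j,t},\psi_{t+1}\rangle|-2\beta\big)_+^2\le\frac{2D^2}\eta.$$
Since $\varepsilon/2+2J\beta=\varepsilon$, Minkowski's inequality over the $J$ levels bounds the sum in Proposition 4.3 by $2J^2D^2/\eta$. This is the stated bound.

Part (a) follows with $\psi_t=\phi(x_t)$, $u_t=y_t-\frac12$ and $D=B$. Clipping predictions to $[0,1]$ can only reduce errors.

**4. Adapting to the kernel.** Put
$$\ell=1+\log(1+B^2/\varepsilon^2),\qquad n=\lceil8M\ell/\varepsilon^2\rceil,\qquad\lambda=n\varepsilon^2/B^2.$$
Then $\lambda B^2\le9M\ell$. The next lemma is proved in Appendix B.

**Lemma 4.4.** The Gram matrix of any $n$ or fewer contexts satisfies $\log\det(I+G/\lambda)\le4M\ell$.

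We maintain a list of *anchors* with features $\phi_1,\phi_2,\dots$, and the operator $W=\lambda I+\sum_j\phi_j\phi_j^\top$. Call $x$ *novel* if $\langle\phi(x),W^{-1}\phi(x)\rangle>\varepsilon^2$. A novel context becomes an anchor when its label arrives. Each anchor multiplies the determinant by more than $1+\varepsilon^2\ge e^{\varepsilon^2/2}$. By Lemma 4.4, there are fewer than $n$ anchors.

On novel contexts we use the kernel Vovk–Azoury–Warmuth forecaster, trained on the anchors alone with labels $y-\frac12$. For labels in $[-Y,Y]$, its squared-loss regret against $\theta$ is at most $\lambda\|\theta\|^2+Y^2\log\det(I+G/\lambda)$ (Gammerman et al., 2004). Here this is at most $10M\ell$.

Let $g_j$ be the cost it predicted for anchor $j$, and let $h_j$ be the true cost. By (2), with probability at least $1-\delta$,
$$\sum_j(g_j-h_j)^2\le20M\ell+2L.\tag{12}$$

For a context $x$ that is not novel, set $r=\sqrt\lambda\,W^{-1}\phi(x)$. Define $\omega\in\mathbb R^n$ by $\omega_j=\langle\phi_j,W^{-1}\phi(x)\rangle$ for the current anchors, with all other coordinates zero. Then
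$$\phi(x)=\sum_j\omega_j\phi_j+\sqrt\lambda\,r,\qquad\|\omega\|^2+\|r\|^2=\langle\phi(x),W^{-1}\phi(x)\rangle\le\varepsilon^2.$$
The offset $o=\frac12+\sum_j\omega_j(g_j-\frac12)$ is known to the learner, and
$$h(x)-o=\langle\vartheta,\psi\rangle,\qquad\psi=\frac{(\omega,r)}\varepsilon,\qquad\vartheta=\varepsilon\big((h_j-g_j)_j,\ \sqrt\lambda\,\theta\big).$$
Here $\vartheta\in\mathbb R^n\oplus\mathbb H$ lists all anchors created by time $T$, padded with zeros. The same vector therefore works in every round. On the event (12), $\|\vartheta\|^2\le D^2:=\varepsilon^2(29M\ell+2L)$.

Run Algorithm 2 on the pairs $(\psi,y-o)$ and predict $o+\hat\mu$. On anchor rounds, feed it a zero vector and a zero label. All required inner products can be computed from kernel values. Adding the bound of Proposition 4.3 to (12), and halving $\delta$, proves (b). ∎

**Remark 4.2 (All scales at once).** Step 3 remains valid for any smaller nested closed convex sets that contain $\vartheta$. We may therefore intersect the sets in (a) over all dyadic $\varepsilon\in[1/T,1]$ and take a union bound. Summing the resulting error counts over scales gives a single polynomial-time forecaster with
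$$\sum_{t\le T}\big(\hat y_t-h(x_t)\big)^4=\tilde O(B^2).$$
By comparison, the sum of squared errors is of order $B\sqrt T$ in the worst case.

## 5 Neural Conservative Bandits

Consider costs of the form
$$h(x)=f_0(x)+\langle\theta,\phi(x)\rangle+\zeta(x),\qquad\|\theta\|\le B,\quad\|\phi(x)\|\le1,\quad|\zeta(x)|\le B/\sqrt T,\tag{13}$$
where $f_0$ is known and $B\geq1$. This includes the ball of any normalized neural tangent kernel.

It also covers smooth networks near initialization, with $f_0$ the initial network and $\phi$ its rescaled gradient. For fixed depth and radius, the linearization error is $\tilde O(\mathrm{width}^{-1/2})$ with high probability (Liu et al., 2020). So (13) holds for sufficiently wide networks.

**Theorem 5.1 (Unsafe rounds for kernels and wide networks).** Under Assumptions 1 and 2 and model (13), Algorithm 1 can be run in polynomial time so that, with probability at least $1-6\delta$, constraint (1) holds and
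$$V(T)=O\Big(\frac{B^2}{\rho^4}\log^4\frac{2B}\rho\,\log\frac T\delta\Big),\qquad\mathrm{Reg}(T)=\tilde O\Big(B^{1/2}K^{1/4}T^{3/4}+\frac{KB^2}{\rho^3}\Big).$$
Under (6), given $m(\rho/8)$, the first bound can be replaced by $\tilde O\big((1+m(\rho/8))/\rho^2\big)$.

*Proof.* Let $\mathbf e_t$ be the standard basis of $\mathbb R^T$. Give Algorithm 2 the vector $\psi_t=(\phi(x_t),\mathbf e_t)/\sqrt2$ and the label $y_t-f_0(x_t)$. The comparator $\vartheta=\sqrt2\,(\theta,(\zeta(x_t))_t)$ represents the mean labels exactly and has norm at most $2B$. So Theorem 4.1(a) holds for (13).

Apply Theorem 3.1 with learning tolerance $\varepsilon=\min\{\rho/8,(KB^2/T)^{1/4}\}$. The regret is $\tilde O(\varepsilon T+KB^2/\varepsilon^3)$, which gives the stated bound. For the last claim, use Theorem 4.1(b) as the safety oracle. ∎

Deb et al. assume that the Gram matrix of the contexts is at least $\lambda_0I$. Our upper bound does not need this condition. When it holds, it forces unsafe rounds.

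**Theorem 5.2 (Lower bound).** Fix $\kappa\in(0,1)$, $\alpha\le1/6$, and $\lambda_0,B$ with $\lambda_0B^2\ge10\alpha^2$. Let $T$ be sufficiently large, and suppose that some $T+1$ contexts have Gram matrix at least $\lambda_0I$. Take $K=2$ and $y_l=1/2$. If a learner has expected regret at most $T^{1-\kappa}$ on every instance of (6), then on some instance
$$\mathbb E\,V(T)=\Omega\big(\kappa\lambda_0B^2\alpha^{-4}\log T\big).$$

The proof is in Appendix C. Take $\delta=1/T$ in Theorem 5.1, and let $\kappa<1/4$ and $\lambda_0$ be constants. The two bounds then differ only by a factor $O(\log^4(2B/\alpha))$, which does not depend on $T$.

## 6 Beyond Kernels: A Computational Barrier

If computation is unrestricted, logarithmic growth needs no Hilbert structure. The next theorem is proved in Appendix D.

**Theorem 6.1 (Every learnable class).** Let $\mathcal G$ be a class of $[0,1]$-valued functions. Suppose it has a deterministic oracle with squared-loss regret at most $\mathrm{Reg}_{\rm Sq}(n)$ on every sequence of length $n$. Let $\sigma:[0,1]\to[0,1]$ be $C$-Lipschitz with $C\ge1$. Let $\varepsilon\in(0,1]$ and $\varepsilon_0=\varepsilon/(6C)$.

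If $\mathrm{Reg}_{\rm Sq}(n)\le3n\varepsilon_0^2$, then $\sigma\circ\mathcal G$ has an $(\varepsilon,E)$-tolerant forecaster with $E=O(n\log(T/\varepsilon_0)+L)$. It makes $(T/\varepsilon_0)^{O(n)}$ oracle calls.

For any oracle with sublinear regret, Theorem 3.1 now gives $V(T)=O(\log T)$ at fixed $\rho$. We show that this cannot be made efficient. For $x\in[-1,1]^d$ and $w$ in the probability simplex, consider
$$\mathcal H^d_{\rm lin}=\big\{\tfrac12+\tfrac12\langle w,x\rangle\big\},\qquad\mathcal H^d_{\rm relu}=\big\{\tfrac12+(\langle w,x\rangle-\tfrac12)_+\big\}.$$
Call two sequences of distributions *indistinguishable* if every randomized polynomial-time test accepts them with probabilities that differ by $o(1)$. We use two published conjectures.

**Assumption 3 (Planted clique; see Brennan et al., 2018).** For fixed $\kappa>0$ and $k\le N^{1/2-\kappa}$, the graph $G(N,1/2)$ is indistinguishable from the same graph with a uniformly random $k$-clique planted.

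**Assumption 4 (Unbalanced planted biclique; see Brennan and Bresler, 2020).** The same holds for a uniform $N_1\times N_2$ bipartite graph and a planted $k_1\times k_2$ biclique, when $N_1,N_2$ are polynomially related and $k_i\le N_i^{1/2-\kappa}$.

**Theorem 6.2 (Efficient learners have about $\sqrt T$ unsafe rounds).** Let $K=2$, $\alpha=1/8$ and $c_t\equiv2/3$, and fix $\kappa\in(0,1/6)$. Consider either of the following cases.

(a) Assumption 3 holds, and the class is $\mathcal H^T_{\rm relu}$ or $\mathcal H^{T^6}_{\rm lin}$.

(b) Assumption 4 holds, and the class is $\mathcal H^{\lceil T^\nu\rceil}_{\rm relu}$ for any fixed $\nu\in(0,1]$.

Suppose a learner runs in time $\mathrm{poly}(T)$ and has expected regret at most $T/24$ on all instances with i.i.d. contexts. Then, for all large $T$, some such instance has
$$\mathbb E\,V(T)\ge\tfrac14T^{1/2-\kappa}.$$

**Proposition 6.3 (Matching upper bounds).** Fix $K$ and $\rho$, and take $\delta=1/T$ and $d\geq2$. For both classes, Algorithm 1 attains regret $\tilde O(T^{3/4})$ together with either of the following:

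- $V(T)=O(\sqrt{T\log(dT)})$ in polynomial time;
- $V(T)=O(\log d\,\log T)$ in time $T^{O(\log d)}$.

This is proved in Appendix D.

**Remark 6.1 (One ReLU separates the two regimes).** After rescaling, the linear function inside the neuron belongs to a kernel ball with $B=\sqrt d$. Without the ReLU, Theorem 5.1 gives $\tilde O(d)$ unsafe rounds in polynomial time. With it, part (b) excludes every bound of the form $\mathrm{poly}(d)\,T^{1/2-c}$ with $c>0$.

**Remark 6.2 (No efficient fast rate for a neuron).** Under Assumption 4, no polynomial-time forecaster for $\mathcal H^d_{\rm relu}$ guarantees $\sum_t(\hat y_t-h(x_t))^2\le\mathrm{poly}(d)\,T^{1/2-c}$ with probability $1-1/T$. Using it as both oracles in Algorithm 1 would contradict (b) for small $\nu$ and $\kappa$. So the exponent $1/2$ attained by GLMtron (Kakade et al., 2011; Foster and Rakhlin, 2020) is optimal for efficient methods, even under realizability.

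*Proof of Theorem 6.2.* We construct a rare subgroup that the non-baseline arm harms, and show that an efficient learner treats this subgroup like everyone else. Let $d=T$ in (a) and $d=\lceil T^\nu\rceil$ in (b).

**1. A hard matrix problem.** In the *null* model, $A\in\{\pm1\}^{T\times d}$ is uniform. In the *planted* model, rows are marked independently with probability $q$, and columns with probability $\bar q$. Entries whose row and column are both marked equal $1$, and the other entries are uniform.

**Lemma 6.4.** Under the relevant assumption, the two models are indistinguishable for some efficiently computable $q\sim T^{-1/2-\kappa}$ and $\bar q\sim d^{-1/2-\kappa}$.

This routine subsampling step is proved in Appendix D.

**2. Producing labels and a subgroup member.** Independently draw bits $y_t$ with $\Pr(y_t=1)=1/(2-q)$, and signs $z_j$ with $\Pr(z_j=1)=1/(2-\bar q)$. Set $X_{tj}=A_{tj}$ if $y_t=z_j=1$. Otherwise let $X_{tj}$ be a fresh uniform sign.

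Consider the planted model. Let $S$ consist of the marked rows with $y_t=1$, and let $R$ consist of the marked columns with $z_j=1$. Given all marks, $y$ and $z$, the matrix $X$ equals $1$ on $S\times R$ and is uniform elsewhere. Moreover,
$$\Pr(t\in S)=q_*:=\frac q{2-q},\qquad\Pr(y_t=1\mid t\notin S)=\frac{(1-q)/(2-q)}{1-q_*}=\frac12.$$
Likewise $\Pr(z_j=1\mid j\notin R)=\frac12$.

Let $U$ be the uniform law on $\{\pm1\}^d$, and let $U_R$ be this law conditioned to equal $1$ on $R$. Given $R$, the pairs $(X_t,y_t)$ are therefore i.i.d. with the following law:

- with probability $q_*$, we have $X_t\sim U_R$ and $y_t=1$;
- otherwise $X_t\sim U$, and $y_t$ is an independent fair bit.

Given $R$, the vector $z$ is a further independent sample from $U_R$. We have thus drawn a member of the subgroup without knowing $R$.

In the null model, $z$ is independent of $(X,y)$. By Pinsker's inequality, its law is within total variation $O(\bar q\sqrt d)=o(1)$ of $U$.

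**3. The bandit instance.** Put $w=\mathbf 1_R/|R|$, replacing $R$ by all columns in the negligible event that it is empty. The second, *risky*, arm has context $x\sim(1-q_*)U+q_*U_R$ and a Bernoulli cost with mean $h(x)$.

For the ReLU class, use the weight $w$ and the baseline context $\frac23\mathbf 1$. For the linear class, present $x^{\otimes6}$ and use the weight $w^{\otimes6}$, so that $h=\frac12+\frac12\langle w,x\rangle^6$. Its baseline context is $\frac13\mathbf 1$. In both cases the baseline has deterministic cost $2/3$.

Under $U_R$ we have $h=1$. Under $U$, Hoeffding's inequality and the sixth moment of a Rademacher sum give
$$\mathbb E\,|h-\tfrac12|\le e^{-|R|/8}\ \ \text{(ReLU)},\qquad\mathbb E\,|h-\tfrac12|\le15|R|^{-3}\ \ \text{(linear)}.$$
With probability $1-o(1)$ we have $|R|\ge d^{1/2-\kappa}/3$. The relevant bound is then $o(1/T)$, using $d=T$ and $\kappa<1/6$ in the linear case. So the $T$ pairs of Step 2 can be coupled to agree with this instance with probability $1-o(1)$.

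**4. The learner cannot recognize the subgroup.** Choose a uniformly random round $t$. Run the learner on the first $t-1$ pairs, halting it if it exceeds its time bound. Then present $z$, and accept if it plays the risky arm. A second test does the same with a fresh sample from $U$ in place of $z$.

Under the null model, the acceptance probabilities of the two tests differ by $o(1)$. By Lemma 6.4, the same holds under the planted model.

In the bandit instance, let $\pi_1$ be the probability of playing the risky arm on a context from $U_R$. Let $\pi_0$ be the same probability for a context from $U$. Both are averaged over $R$ and $t$. The coupling of Step 3 gives
$$\pi_1=\pi_0+o(1).$$

**5. Counting unsafe rounds.** Averaged over $R$, the expected regret is at least $T\big((1-\pi_0)/6-o(1)\big)$. Hence $\pi_0\ge\frac34-o(1)$, and so $\pi_1\ge\frac34-o(1)$.

On the subgroup, playing the risky arm with probability $p$ costs $\frac23+\frac p3$. This is unsafe exactly when $p>\frac14$. Since $\pi_1\le\frac14+\frac34\Pr(p>\frac14)$, a subgroup round is unsafe with probability at least $\frac23-o(1)$. Therefore
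$$\mathbb E\,V(T)\ge\big(\tfrac23-o(1)\big)Tq_*=\big(\tfrac13-o(1)\big)T^{1/2-\kappa}$$
on average over $R$, and hence for some $R$. ∎

## 7 Conclusion

Regression without confidence intervals can give stage-wise safety in all but logarithmically many rounds. For kernels and wide networks this is possible in polynomial time, with a near-optimal count. For a single ReLU neuron, efficient learners need about $\sqrt T$ unsafe rounds. Squared-loss regret does not reveal this difference: the standard oracles for kernel balls and for $\mathcal H_{\rm lin}$ have the same $\sqrt T$ rate.

The computational lower bounds are conditional, and all other results are unconditional. Our algorithm needs the baseline costs and a norm bound, and it solves a quadratic program in each round. Finding a streaming implementation and removing the factor $\log^4(2B/\rho)$ remain open.

## A Related Works

**Stage-wise safety.** Moradipari et al. (2020) and Pacchiano et al. (2024) obtain safety in every round from confidence sets. Their regret depends on the dimension or the eluder dimension, both of which can be infinite here. Hu et al. (2025) use offline regression with i.i.d. contexts. Uniform-PAC bounds also count large errors, but assume bounded eluder dimension (Wu et al., 2023). Allowing a few mistakes in order to abstain less goes back to Sayedi et al. (2010).

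**Inverse gap weighting.** The sampling rule and the regret calculation in Theorem 3.1 come from Abe and Long (1999) and Foster and Rakhlin (2020). Favoring one arm through a bonus appears in Lattimore (2015). The term $K^{1/4}T^{3/4}$ in Theorem 5.1 has the order of Abe and Long's unconstrained lower bound. In finite dimension and without safety constraints, Jin (2026) obtains the near-minimax rate $K^{1/4}\sqrt{dT}$ for $K\le d$.

**Regression with adaptive contexts.** Pointwise confidence intervals can be unavoidably wide under adaptive designs (Lattimore, 2023; Hu and Simchi-Levi, 2026). Theorem 4.1 avoids this by bounding the number of errors without identifying them.

The weights $w_{i,t}$ adapt the decorrelation method of Deshpande et al. (2018), who also observed that it is gradient descent run in reverse. Inequality (7) is the classical one of Cesa-Bianchi et al. (1996), and Step 3 is a Rademacher–Menshov decomposition. What we add is to start one decorrelation at every past context, which yields the localized bound (10), and to combine this with minimum-norm selection. Foster et al. (2024) study general conversions from in-sample to online error. Step 4 combines selective sampling (Cesa-Bianchi et al., 2009) with the use of online predictions as labels (Abbasi-Yadkori et al., 2012).

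**General classes and hardness.** Theorem 6.1 combines the expert construction of Ben-David et al. (2009) with defensive forecasting (Vovk et al., 2005). Ben-David et al. also obtained logarithmic bounds for binary labels with bounded noise. Treating adjacency rows as samples follows Berthet and Rigollet (2013).

The closest result to Theorem 6.2 that we know of is by Diakonikolas et al. (2023). They prove a quadratic gap for halfspaces with random label noise in the statistical query model. Theorem 6.2 is a reduction, so under its assumptions it covers all polynomial-time learners.

## B Proof of Lemma 4.4

We use the restricted invertibility theorem of Spielman and Srivastava (2012), with parameter $1/2$, in the following form. A nonzero positive semidefinite $n'\times n'$ matrix $H$ has a principal submatrix of order $\lfloor\operatorname{tr}H/(4\|H\|)\rfloor$ whose eigenvalues are all at least $\operatorname{tr}H/(4n')$.

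Let $G\neq0$ have order $n'\le n$. Put $H=G(G+\lambda I)^{-1}$ and $k=\lfloor\operatorname{tr}H/4\rfloor$. Since $\|H\|\le1$, some principal submatrix of $H$ of order $k$ is at least $(k/n)I$. Since $G\succeq\lambda H$, the corresponding submatrix of $G$ is at least $(k\varepsilon^2/B^2)I$. Hence $k\le m(\varepsilon)$, and so $\operatorname{tr}H<4M$.

Each eigenvalue $z$ of $G/\lambda$ is at most $n/\lambda=B^2/\varepsilon^2$. Therefore
$$\log(1+z)\le\frac z{1+z}\big(1+\log(1+z)\big)\le\frac{\ell z}{1+z}.$$
Summing over the eigenvalues gives $\log\det(I+G/\lambda)\le\ell\operatorname{tr}H\le4M\ell$. ∎

## C Proofs of the Statistical Lower Bounds

*Proof of Theorem 4.2.* Take $m=m(2\varepsilon)$ contexts as in the definition. Give them Bernoulli labels with means $\frac12\pm2\varepsilon$, using independent uniform signs. Each sign pattern $v\in\{\pm2\varepsilon\}^m$ has an interpolant of squared norm $v^\top G^{-1}v\le B^2$.

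Show each context $k=\lfloor1/(128\varepsilon^2)\rfloor\ge1/(256\varepsilon^2)$ times. The two label laws have KL divergence at most $64\varepsilon^2$ per sample. By Pinsker's inequality, any guess of the current sign is wrong with probability at least $1/4$. So the expected number of errors of size at least $2\varepsilon$ is at least $mk/4$.

This number never exceeds $mk$, so it is at least $mk/8$ with probability at least $1/7>\delta$. The same holds for some fixed sign pattern. Thus $E\ge\varepsilon^2mk/8\ge m/2048$. ∎

*Proof of Theorem 5.2.* Put
$$s=\Big\lfloor\frac{\lambda_0B^2}{10\alpha^2}\Big\rfloor,\qquad k=\Big\lfloor\frac{\kappa\log T}{288\alpha^2}\Big\rfloor.$$
One context is the baseline, with cost $\frac12+\alpha$. The risky arm shows a new context in each block of $k$ rounds. Its cost is Bernoulli, with mean $\frac12$ in a *good* block and $\frac12+3\alpha$ in a *bad* block. Any choice of at most $s$ bad blocks is realizable, with squared norm at most $\alpha^2(1+9s)/\lambda_0\le B^2$.

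Form $s$ consecutive groups of $\lfloor T/(ks)\rfloor$ blocks, and let any remaining rounds be good. We choose one bad block in each group, in order. Suppose the earlier choices are fixed, and let $P$ be the law when all other blocks are good.

Let $A_i$ be the event that the risky arm has probability below $\frac12$ in at least half the rounds of block $i$. A good block contributes expected regret at least $\alpha kP(A_i)/4$. So, for large $T$, some block in the current group satisfies
$$P(A_i)\le8sT^{-\kappa}/\alpha\le T^{-\kappa/2}.$$

Make this block bad, and call the new law $P'$. Up to the end of the block, $\mathrm{KL}(P'\|P)\le36\alpha^2k\le\frac\kappa8\log T$. The data-processing inequality gives
$$P'(A_i)\log\frac1{P(A_i)}\le\mathrm{KL}(P'\|P)+\log2.$$
Hence $P'(A_i)\le\frac12$ for large $T$.

In a bad block, playing the risky arm with probability at least $\frac12$ exceeds the baseline cost by at least $\alpha>\alpha c_t$. So this block has at least $k/4$ unsafe rounds in expectation. Later choices do not change the law up to its end. The final instance therefore has $\mathbb E\,V(T)\ge sk/4$. ∎

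## D Proofs for General Classes

*Proof of Theorem 6.1.* Write $h=\sigma\circ g$. Take a grid of $\lceil1/\varepsilon_0\rceil$ labels such that every point of $[0,1]$ is within $\varepsilon_0$ of one of them.

An *expert* is a list of fewer than $n$ rounds, with one grid label for each. It runs its own copy of the oracle, updates it only on the listed rounds using the listed labels, and outputs $\sigma$ of the oracle's prediction. There are $N\le(1+T\lceil1/\varepsilon_0\rceil)^n$ experts.

On any context sequence, consider updating exactly when the oracle misses $g$ by more than $3\varepsilon_0$, using the grid label nearest to $g$. Each update adds more than $4\varepsilon_0^2-\varepsilon_0^2$ to the regret against $g$. So there are fewer than $n$ updates. Hence some expert is within $\varepsilon/2$ of $h$ in every round.

Let $\chi(z)=\operatorname{sign}(z)(|z|-\varepsilon/2)_+$, and give each expert $f$ initial weight $W(f)=1/N$. In round $t$, let $f_t$ be its prediction. Choose $\hat y_t\in[0,1]$ so that
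$$\sum_fW(f)\chi_{f,t}=0,\qquad\text{where }\chi_{f,t}=\chi(f_t-\hat y_t).$$
A root exists by continuity. After seeing $y_t$, multiply $W(f)$ by $1+\frac14\chi_{f,t}(y_t-\hat y_t)$. The total weight remains $1$.

For the accurate expert, put $\Sigma=\sum_t\chi_{f,t}^2$. Its accuracy implies $\chi_{f,t}(h(x_t)-\hat y_t)\ge\chi_{f,t}^2$. Lemma 2.3(ii) with $s=-2$, and a union bound over experts, give
$$\sum_t\chi_{f,t}\xi_t\ge-\tfrac14\Sigma-\tfrac12\log(N/\delta).$$
Its final weight is at most $1$, and $\log(1+z)\ge z-z^2$ for $|z|\le\frac14$. Therefore
$$\log N\ge\tfrac14\Big(\tfrac34\Sigma-\tfrac12\log\tfrac N\delta\Big)-\tfrac1{16}\Sigma.$$
This gives $\Sigma\le9\log(N/\delta)$. Finally, $|\hat y_t-h(x_t)|\le\varepsilon+|\chi_{f,t}|$. ∎

*Proof of Proposition 6.3.* Both classes have the form $h=F(\langle w,x\rangle)$, with $F$ nondecreasing and $1$-Lipschitz. Predict $\hat y_t=F(\langle w_t,x_t\rangle)$, and update $w_t$ by exponential weights on the loss vectors $(\hat y_t-y_t)x_t$. Then
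$$(\hat y_t-h(x_t))^2\le(\hat y_t-y_t)\langle w_t-w,x_t\rangle+\xi_t\langle w_t-w,x_t\rangle.$$
The first terms sum to $O(\sqrt{T\log d})$ by the regret bound for exponential weights. The second terms sum to $O(\sqrt{TL})$ by Lemma 2.3(ii). Using this forecaster as both oracles gives the first claim.

For the second claim, change only the safety oracle. Both classes are $2$-Lipschitz functions of $\mathcal H^d_{\rm lin}$. For that class, exponential weights on the gradients has $\mathrm{Reg}_{\rm Sq}(n)=O(\sqrt{n\log d})$. So Theorem 6.1 applies with $n=O(\log d)$. ∎

*Proof of Lemma 6.4.* For an urn of $N$ balls in two colors, $n$ draws with and without replacement differ by at most $4n/N$ in total variation (Diaconis and Freedman, 1980).

In case (a), take $N=2T\lceil\log T\rceil$ and $k=\lceil NT^{-1/2-\kappa}\rceil$. For large $T$ we have $k\le N^{1/2-\kappa/2}$. Let $A$ be the signed adjacency matrix between the first $T$ vertices and the next $T$. A null graph gives exactly the null model. A planted graph gives the planted model with $q=\bar q=k/N$, up to total variation $o(1)$.

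In case (b), take
$$N_1=T\lceil\log T\rceil,\quad N_2=d\lceil\log d\rceil,\quad k_1=\lceil N_1T^{-1/2-\kappa}\rceil,\quad k_2=\lceil N_2d^{-1/2-\kappa}\rceil.$$
Let $A$ be the leading $T\times d$ block, and apply the same comparison to each side. ∎
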